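# On the minimum output entropy of multimode quantum-limited amplifiers with a quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Palma and Trevisan proved an entropy power inequality for bosonic systems conditioned on a quantum memory. It involves only conditional entropies, so it does not register how much entropy the memory has. We solve the sharper problem, in which that entropy is also prescribed, for quantum-limited amplifiers. Let $A$ be $n$ modes of finite mean photon number, arbitrarily correlated with a quantum system $R$ of finite entropy. Let $B$ be the output when every mode is amplified with gain $\kappa$. Writing $N(\cdot)$ for the entropy photon number, normalized to $n$ modes, we prove
$$N(RB)\ge \kappa N(RA)+(\kappa-1)\,[N(R)+1].$$
A Gaussian state attains equality for every pair of values of $N(RA)$ and $N(R)$. We deduce the corresponding sharp bounds for the quantum-limited gauge-contravariant amplifier and for heterodyne detection. We also show that, among all $n$-mode channels with two outputs, beamsplitters divide the Holevo information of an isotropic Gaussian ensemble of coherent states optimally. The proof exhibits a quantity that is monotone while the input is gradually heterodyned.

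## I. Introduction

Converse theorems for optical communication often reduce to asking how small the output entropy of a bosonic Gaussian channel can be when the input entropy is given. The expected minimizers are thermal states. Qi, Wilde and Guha [1] approached the single-mode question through an infinitesimal version of it. They identified the quantum-limited amplifier as the case where their argument breaks down, and they reduced gauge-contravariant channels to gauge-covariant ones. De Palma, Trevisan and Giovannetti [2] settled the single-mode question by another method.

In many applications the input is correlated with a quantum memory that the channel does not touch. There are then two entropies to prescribe: that of the memory, and that of the memory together with the input. We solve this problem for the quantum-limited amplifier on any number of modes.

Let $g(x)=(x+1)\ln(x+1)-x\ln x$ be the entropy of a thermal mode with mean photon number $x$. With the number $n$ of amplified modes fixed, write
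$$N(X)=g^{-1}\big(S(X)/n\big)$$
for any system $X$, bosonic or not.

**Theorem 1.** *Let $A$ consist of $n$ modes and let $R$ have a separable Hilbert space. Let $\rho_{RA}$ have finite mean photon number in $A$ and $S(R)<\infty$. If $B$ is obtained by applying the quantum-limited amplifier of gain $\kappa\ge1$ to each mode of $A$, then*
$$N(RB)\ge \kappa N(RA)+(\kappa-1)\,[N(R)+1]. \tag{1.1}$$
*For any prescribed $N(R)\ge0$ and $N(RA)\ge0$, equality is attained by a Gaussian state with an $n$-mode memory.*

The right-hand side is the output photon number of an amplifier with a thermal input of photon number $N(RA)$ and a thermal environment of photon number $N(R)$. The memory therefore enters exactly as thermal noise would, although the actual environment is in the vacuum.

For trivial $R$, Theorem 1 is the multimode constrained minimum output entropy statement for the quantum-limited amplifier. For pure $\rho_{RA}$, it is the same statement for the complementary, gauge-contravariant channel. These two problems are the boundary cases of (1.1), and our main contribution is the two-parameter range between them.

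A refinement of Theorem 1 has a consequence for arbitrary channels. Suppose any device divides an isotropic Gaussian ensemble of $n$-mode coherent states, with $\bar n$ photons per mode, between two receivers. Then their Holevo informations obey
$$g^{-1}(\chi_1/n)+g^{-1}(\chi_2/n)\le \bar n, \tag{1.2}$$
and every beamsplitter gives equality.

Section II reviews earlier work. Section III fixes notation and states the refinement and its linear form. Section IV reduces the linear form to an infinitesimal inequality, which is proved in Section V. Section VI treats the gauge-contravariant amplifier, heterodyne detection and (1.2). Section VII lists the cases that are not covered.

## II. Background

Guha, Erkmen and Shapiro [3] proposed the entropy photon-number inequality (EPnI) as the bosonic counterpart of Shannon's entropy power inequality. For independent inputs $X,Y$ to a beamsplitter of transmissivity $\eta$, with output $W$, it reads
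$$N(W)\ge\eta N(X)+(1-\eta)N(Y). \tag{2.1}$$
When $Y$ is thermal, this says that thermal inputs minimize the output entropy of an attenuator at fixed input entropy. The analogous conjecture for other Gaussian channels, and its infinitesimal version, were formulated in [4].

The problem without an entropy constraint was solved for phase-insensitive channels in [5]. With the constraint, the single-mode case was proved in [2]. De Palma [6] proved the multimode case for entanglement-breaking attenuators and amplifiers and for gauge-contravariant channels. This contains Theorem 1 for pure $\rho_{RA}$. A recent OpenAI preprint [7] proves (2.1) for any number of modes at finite energy. Beigi and Mehrabi [8] treat multimode additive noise and a range of thermal attenuators, and point out that (2.1) does not directly give the amplifier case. None of these statements involves a memory.

A classical memory can be handled by conditioning on its value and averaging, but a quantum memory cannot. Building on König and Smith [9] and König [10], De Palma and Trevisan [11] proved a conditional entropy power inequality. For the quantum-limited amplifier it gives
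$$e^{S(B|R)/n}\ge\kappa\, e^{S(A|R)/n}+\kappa-1. \tag{2.2}$$
De Palma [12] derived from it uncertainty relations for heterodyne detection with one or two memories. He showed that they are approached by Gaussian states whose memory entropy diverges. These are the closest predecessors of our results.

Theorem 1 implies (2.2). To see this, append to $R$ an independent system whose entropy tends to infinity, and use $g^{-1}(s)\sim e^{s-1}$. At finite memory entropy it says more. For example, if $S(A|R)=0$ and $N(R)=x$, the exact minimum of $S(B|R)/n$ is
$$g\big((2\kappa-1)x+\kappa-1\big)-g(x).$$
This equals $g(\kappa-1)$ at $x=0$ and tends to the bound $\ln(2\kappa-1)$ of (2.2) as $x\to\infty$.

Several ingredients of our proof have precedents. Replacing an entropy inequality by its supporting planes at the Gaussian optimizers is standard and is used in [7]. Gradual heterodyne detection is a quantum analogue of stochastic localization [13] and of the stochastic proof of the Shannon–Stam inequality [14]. Quantum Stam inequalities are derived from data processing in [9]; we apply that idea to the one-parameter family of monotone metrics from [15], [16]. A measured conditional entropy also appears in the qubit induction of [8].

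## III. Set up and main results

Let $a_1,\dots,a_n$ be the annihilation operators of $A$. The quantum-limited amplifier has the Stinespring isometry $V_\kappa:A\to BE$,
$$V_\kappa\psi=\exp\Big[\operatorname{arccosh}\sqrt\kappa\,\sum_j(b_j^\dagger e_j^\dagger-b_je_j)\Big]\,\big(\psi\otimes|0\rangle_E\big),$$
where $A$ is identified with $B$. Keeping $B$ gives the amplifier. Keeping $E$ gives the quantum-limited gauge-contravariant amplifier.

The proof uses both channels, so we label them by one real parameter $k\notin(0,1)$. Define $W_k:A\to XX'$ by

- $W_k=V_k$ with $(X,X')=(B,E)$, if $k\ge1$;
- $W_k=V_{1-k}$ with $(X,X')=(E,B)$, if $k\le0$.

Let $\Phi_k(\rho)=\operatorname{Tr}_{X'}W_k\rho W_k^\dagger$. On characteristic functions it acts as
$$\chi(\xi)\mapsto e^{-|k-1||\xi|^2/2}\times\begin{cases}\chi(\sqrt k\,\xi),&k\ge1,\\ \chi(-\sqrt{-k}\,\bar\xi),&k\le0.\end{cases}$$
Consequently
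$$\Phi_r\circ\Phi_k=\Phi_{rk}\qquad\text{for }k\ge1,\ r\notin(0,1). \tag{3.1}$$
We suppress the identity channel on $R$ and write $S_k=S(\Phi_k(\rho_{RA}))$. Thus
$$S_0=S(R),\qquad S_1=S(RA),\qquad S_\kappa=S(RB).$$

For $k\notin[0,1]$, define operators $L_j$ on $X$ and $L_j'$ on $X'$ by
$$(L_j,L_j')=\begin{cases}\big(b_j^\dagger/\sqrt k,\ e_j/\sqrt{k-1}\big),&k>1,\\[2pt] \big(e_j/\sqrt{-k},\ b_j^\dagger/\sqrt{1-k}\big),&k<0.\end{cases}$$
On vectors with finitely many photons, the definition of $V_\kappa$ and the Bogoliubov relations give, in both cases,
$$W_ka_j^\dagger=L_jW_k=L_j'W_k, \tag{3.2}$$
$$W_ka_j=\big(kL_j^\dagger+(1-k)L_j'^\dagger\big)W_k, \tag{3.3}$$
$$\partial_kW_k=\tfrac12\sum_j\big(L_j'^\dagger-L_j^\dagger\big)W_ka_j^\dagger, \tag{3.4}$$
$$[L_j^\dagger,L_j]=\frac1k,\qquad [L_j'^\dagger,L_j']=\frac1{1-k}. \tag{3.5}$$

Call $\rho_{RA}$ *admissible* if it satisfies the hypotheses of Theorem 1. All the $S_k$ are then finite by subadditivity. Let $R'$ purify $RA$, and let $Z$ be the outcome of heterodyning $A$. It has density $Q(z)=\operatorname{Tr}\langle z|\rho_{RA}|z\rangle$ with respect to $d^{2n}z/\pi^n$, where $|z\rangle$ is a coherent state. Put
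$$S(R|Z)=\int Q(z)\,S(\rho_{R|z})\,\frac{d^{2n}z}{\pi^n}.$$
Given $z$, the state of $RR'$ is pure. The Holevo informations of the two memories are therefore
$$I(Z;R)=S(R)-S(R|Z),\qquad I(Z;R')=S(RA)-S(R|Z).$$
Both are nonnegative.

The refinement of Theorem 1 says that the entanglement which survives heterodyne detection may be subtracted from all three entropies.

**Theorem 2.** *For every admissible state and every $\kappa\ge1$,*
$$S(RB)\ge S(R|Z)+n\,g\Big(\kappa\, g^{-1}\big(\tfrac{I(Z;R')}n\big)+(\kappa-1)\Big[g^{-1}\big(\tfrac{I(Z;R)}n\big)+1\Big]\Big).$$

Both theorems follow from a family of linear inequalities. Fix $\kappa>1$ and $N_0,N_1>0$, and set
$$N_2=\kappa N_1+(\kappa-1)(N_0+1),$$
$$\alpha=\frac{\kappa\,g'(N_2)}{g'(N_1)},\qquad \gamma=\frac{(\kappa-1)\,g'(N_2)}{g'(N_0)},\qquad \delta=1-\alpha-\gamma. \tag{3.6}$$
Clearly $\alpha,\gamma>0$. Lemma 4 below, which is purely scalar, shows that $\delta>0$.

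**Theorem 3.** *With the parameters (3.6), every admissible state satisfies*
$$S(RB)\ge\alpha S(RA)+\gamma S(R)+\delta S(R|Z)+n\big[g(N_2)-\alpha g(N_1)-\gamma g(N_0)\big]. \tag{3.7}$$

*Proof of Theorems 1 and 2, assuming Theorem 3.* Both inequalities are trivial for $\kappa=1$. For $\kappa>1$ and for either $s=0$ or $s=S(R|Z)$, inequality (3.7) gives
$$S(RB)-s-ng(N_2)\ge\alpha\big[S(RA)-s-ng(N_1)\big]+\gamma\big[S(R)-s-ng(N_0)\big].$$
Let $N_1$ decrease to $g^{-1}((S(RA)-s)/n)$ and $N_0$ decrease to $g^{-1}((S(R)-s)/n)$. Since $0<\alpha,\gamma<1$, the right-hand side tends to zero. The two choices of $s$ give the two inequalities.

For attainment, let $N_0,N_1\ge0$. Take $n$ two-mode squeezed vacua with $N_0$ photons per mode and keep one half as $R$. Obtain $A$ by amplifying the other half with gain
$$G=\frac{N_0+N_1+1}{N_0+1}. \tag{3.8}$$
This is the family used asymptotically in [12]. Clearly $N(R)=N_0$. For $k\ge1$, by (3.1) and purity, $S_k$ is the entropy of the environment of an amplifier of gain $kG$ fed with a thermal state. Hence
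$$S_k=n\,g\big((kG-1)(N_0+1)\big).$$
Taking $k=1$ and $k=\kappa$ gives $N(RA)=N_1$ and $N(RB)=\kappa N_1+(\kappa-1)(N_0+1)$. ∎

## IV. An infinitesimal form

Let $R$ and $R'$ be finite-dimensional for now. Let $\mathcal P$ be the finite-dimensional space of vectors on $RAR'$ with at most $d$ photons in $A$, for some fixed $d$.

Take $\psi\in\mathcal P$ and $k\notin[0,1]$. The vector $\phi=W_k\psi$ lies in the domain of every polynomial in the ladder operators. Write its Schmidt decomposition across $RX:R'X'$ as
$$\phi=\sum_l\sqrt{p_l}\,|l\rangle|l\rangle',\qquad p_l>0.$$
By (3.2),
$$\xi_j:=W_ka_j^\dagger\psi=L_j\phi=L_j'\phi .$$
Since $\xi_j$ can be produced from either side, it lies in the tensor product of the two Schmidt supports. Its coefficients are
$$\xi_{j,ml}=\sqrt{p_l}\,\langle m|L_j|l\rangle=\sqrt{p_m}\;{}'\langle l|L_j'|m\rangle'.$$
Put $\mu_{ml}=\sum_j|\xi_{j,ml}|^2$, so that $\sum_{m,l}\mu_{ml}=\sum_j\|a_j^\dagger\psi\|^2$. The two expressions for $\xi_{j,ml}$, together with (3.5), give
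$$\sum_{m,l}\mu_{ml}\Big(\frac{p_m}{p_l}+\frac{p_l}{p_m}\Big)\le\sum_j\big(\|L_j^\dagger\phi\|^2+\|L_j'^\dagger\phi\|^2\big)\le\Big(2d+2n+\frac n{k(k-1)}\Big)\|\psi\|^2. \tag{4.1}$$

For a unit vector $\psi$, $u\in[0,1]$ and $y\in\mathbb R$, define
$$q_k(u)=\sum_{m,l}\mu_{ml}\,\frac{p_l-p_m}{up_l+(1-u)p_m},\qquad v=\sum_j\Big(\|a_j^\dagger\psi\|^2-|\langle\psi,a_j\psi\rangle|^2\Big), \tag{4.2}$$
$$\mathcal D_{k,y}(\psi)=v-\int_0^1(y+u)\,q_k(u)\,du. \tag{4.3}$$
By (4.1), the series for $q_k$ converges absolutely and uniformly in $u$.

We attach a straight path of channels to each of the three entropies $S_0,S_1,S_\kappa$. With the parameters (3.6), let

| $i$ | $c_i$ | $\kappa_i$ | $y_i$ |
|---|---|---|---|
| $0$ | $-\gamma$ | $0$ | $-N_0-1$ |
| $1$ | $-\alpha$ | $1$ | $N_1$ |
| $2$ | $1$ | $\kappa$ | $N_2$ |

and put
$$k_i(t)=t\kappa_i+(1-t)(y_i+1). \tag{4.4}$$
For $0\le t<1$ we have $k_0(t)<0$ and $1<k_1(t)<k_2(t)$.

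**Theorem 4.** *For every unit vector $\psi\in\mathcal P$ and every $t\in(0,1)$,*
$$\sum_{i=0}^2c_i\,\mathcal D_{k_i(t),y_i}(\psi)\ge0 .$$

The proof is in Section V. We first show that $\mathcal D$ is the derivative of an entropy.

Fix a unit vector $\psi\in\mathcal P$. Let $\zeta\in\mathbb C^n$ have independent centered circular Gaussian components with $\mathbb E|\zeta_j|^2=1-t$. Define the random vector
$$\psi_t=t^{\hat N/2}\,e^{\zeta\cdot a}\,\psi\in\mathcal P,\qquad \hat N=\sum_ja_j^\dagger a_j .$$
This is the unnormalized state left after a fraction $1-t$ of each mode is tapped off and heterodyned. Extend the entropy homogeneously by $H_k(\varphi)=\|\varphi\|^2S_k(\varphi/\|\varphi\|)$, with $H_k(0)=0$, and set
$$F_i(t)=\mathbb E\,H_{k_i(t)}(\psi_t).$$

**Lemma 1.** *Each $F_i$ is continuous on $[0,1]$. For $0<t_1<t_2<1$,*
$$F_i(t_2)-F_i(t_1)=\int_{t_1}^{t_2}\mathbb E\Big[\|\psi_t\|^2\,\mathcal D_{k_i(t),y_i}\big(\psi_t/\|\psi_t\|\big)\Big]\frac{dt}t. \tag{4.5}$$

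*Proof.* Entropy is continuous and bounded on states of bounded energy [17]. So $H_k(\varphi)$ is jointly continuous in $k$ and $\varphi\in\mathcal P$, and it is at most a constant times $\|\varphi\|^2$ for bounded $k$. Write $\zeta$ as $\sqrt{1-t}$ times a standard Gaussian vector. Dominated convergence then gives the continuity of $F_i$.

*Regularization.* For $0<\epsilon\le1$ let
$$f(p)=-\int_0^p[1+\ln(s+\epsilon)]\,ds.$$
For any vector $\varphi$, let $\sigma$ be the marginal of $\phi=W_k\varphi$ on $RX$, and put
$$h(k,\varphi)=\operatorname{Tr}f(\sigma),\qquad h_0(\varphi)=f(\|\varphi\|^2).$$
The function $f$ is holomorphic near $[0,\infty)$ and $f(0)=0$. Hence $\operatorname{Tr}f(\sigma)$ is a smooth function of $\phi$. Its first two derivatives grow at most polynomially in $\|\phi\|$. This justifies the differentiations under the Gaussian integral and the integrations by parts below.

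Let $\varphi\in\mathcal P$. Use the notation $p_l,\xi_j,\mu_{ml}$ for this unnormalized vector, and put
$$\Lambda_{ml}=\int_0^1\frac{du}{up_l+(1-u)p_m+\epsilon},\qquad\text{so that}\qquad f'(p_m)-f'(p_l)=(p_l-p_m)\Lambda_{ml}.$$

The derivative of $\operatorname{Tr}f(\sigma)$ in a direction $\eta$ is $D[\eta]=2\operatorname{Re}\langle f'(\sigma)\phi,\eta\rangle$. In this expression $\sigma$ may be replaced by the marginal on $R'X'$. Choosing in each case the marginal that commutes with the ladder operator, we get
$$\sum_jD\big[\tfrac12L_j^\dagger\xi_j\big]=\sum_{m,l}\mu_{ml}f'(p_l),\qquad \sum_jD\big[\tfrac12L_j'^\dagger\xi_j\big]=\sum_{m,l}\mu_{ml}f'(p_m). \tag{4.6}$$
By (3.4),
$$\partial_kh=\sum_{m,l}\mu_{ml}\,\Lambda_{ml}\,(p_l-p_m). \tag{4.7}$$
The divided-difference formula for the second derivative of a trace function gives
$$\sum_j\partial_\lambda\partial_{\bar\lambda}\,h(k,\varphi+\lambda a_j^\dagger\varphi)\Big|_{\lambda=0}=\sum_{m,l}\mu_{ml}\big[f'(p_m)-p_l\Lambda_{ml}\big]=\sum_{m,l}\mu_{ml}\big[f'(p_l)-p_m\Lambda_{ml}\big]. \tag{4.8}$$

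*The derivative in $t$.* The density of $\zeta$ solves the backward heat equation with generator $-\sum_j\partial_{\zeta_j}\partial_{\bar\zeta_j}$. Shifting $\zeta_j$ by $\lambda$ multiplies $\psi_t$ by $e^{\lambda a_j/\sqrt t}$. At fixed $k$ we therefore have $t\,\partial_t\mathbb E\,h(k,\psi_t)=\mathbb E\,(\mathcal Gh)(k,\psi_t)$, where
$$\mathcal Gh=D\big[\tfrac12W_k\hat N\varphi\big]-\sum_j\partial_\lambda\partial_{\bar\lambda}\,h(k,e^{\lambda a_j}\varphi)\Big|_{\lambda=0}.$$

A displacement of $A$ becomes a product of displacements of $X$ and $X'$, so it leaves $h$ unchanged. Displacing mode $j$ by $\bar\lambda$ gives
$$h(k,e^{\lambda a_j}\varphi)=h\big(k,e^{-|\lambda|^2/2}e^{\bar\lambda a_j^\dagger}\varphi\big).$$
Hence
$$\mathcal Gh=\sum_j\Big(D\big[\tfrac12W_ka_ja_j^\dagger\varphi\big]-\partial_\lambda\partial_{\bar\lambda}\,h(k,\varphi+\lambda a_j^\dagger\varphi)\Big|_{\lambda=0}\Big).$$
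Substituting (3.3), (4.6) and (4.8), we find
$$\mathcal Gh=\sum_{m,l}\mu_{ml}\,\Lambda_{ml}\,\big[p_m-(k-1)(p_l-p_m)\big]. \tag{4.9}$$
The same steps apply to $h_0$ and give $\mathcal Gh_0=\sum_j|\langle\varphi,a_j\varphi\rangle|^2/(\|\varphi\|^2+\epsilon)$.

Along the path (4.4) we have $t\,k_i'(t)=k_i(t)-1-y_i$. By (4.7) and (4.9), the quantity
$$t\,\frac{d}{dt}\,\mathbb E\big[h(k_i(t),\psi_t)-h_0(\psi_t)\big]$$
is the expectation, at $\varphi=\psi_t$, of
$$\sum_{m,l}\mu_{ml}\,\Lambda_{ml}\,\big[p_m-y_i(p_l-p_m)\big]-\frac{\sum_j|\langle\varphi,a_j\varphi\rangle|^2}{\|\varphi\|^2+\epsilon}. \tag{4.10}$$

*Removing the regularization.* Divide by $t$, integrate over $[t_1,t_2]$ and let $\epsilon\downarrow0$. Then $f(p)$ increases to $-p\ln p$. Monotone convergence, applied to $h$ and $h_0$ separately, shows that the endpoint values converge to $F_i(t_1)$ and $F_i(t_2)$.

The logarithmic mean dominates the geometric mean, so $\Lambda_{ml}\le(p_mp_l)^{-1/2}$. By (4.1), the series in (4.10) is dominated termwise by a series whose sum is at most a constant times $\|\varphi\|^2$, uniformly on $[t_1,t_2]$. The last term of (4.10) obeys a bound of the same form. We may therefore set $\epsilon=0$ inside the integral, where
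$$\Lambda_{ml}\big[p_m-y_i(p_l-p_m)\big]=1-\int_0^1(y_i+u)\,\frac{p_l-p_m}{up_l+(1-u)p_m}\,du .$$
Thus (4.10) becomes $\|\varphi\|^2\,\mathcal D_{k_i(t),y_i}(\varphi/\|\varphi\|)$. ∎

**Lemma 2.** *Theorem 4 implies Theorem 3.*

*Proof.* First let the purification $\psi$ lie in $\mathcal P$. By Lemma 1 and Theorem 4, $\sum_ic_iF_i(t)$ is nondecreasing on $[0,1]$.

At $t=1$ we have $F_i(1)=S_{\kappa_i}$. At $t=0$,
$$\psi_0=e^{|\zeta|^2/2}\,|0\rangle_A\otimes\langle\bar\zeta|\psi\rangle .$$
So $A$ has been completely heterodyned and left in the vacuum. The channel $\Phi_{k_i(0)}$ maps the vacuum to the thermal state with $N_i$ photons per mode. Hence
$$F_i(0)=S(R|Z)+ng(N_i).$$
The inequality $\sum_ic_iF_i(1)\ge\sum_ic_iF_i(0)$ is (3.7).

We remove the restrictions on $\psi$ in two steps. The right-hand side of (3.7) is lower semicontinuous in $\psi$. Indeed $\alpha,\gamma,\delta$ are positive, entropy is lower semicontinuous, and Fatou's lemma applies to $S(R|Z)$. In each step it therefore suffices to approximate $\psi$ in norm by unit vectors for which the limit superior of $S(RB)$ is at most $S(RB)_\psi$.

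Suppose $R,R'$ are finite-dimensional and $A$ has finite mean photon number. Truncate the photon number and normalize. The output energies stay bounded, so $S(RB)$ converges.

For a general admissible state, take finite-rank projectors $P_m$ on $R$ and $P'_m$ on $R'$ that increase to the identity. Let $\psi^{(m)}$ be the normalization of $(P_m\otimes P_m')\psi$, which has finite mean photon number. By concavity of entropy, local measurements do not increase the average entanglement entropy across $RB:R'E$. So
$$\|(P_m\otimes P_m')\psi\|^2\,S(RB)_{\psi^{(m)}}\le S(RB)_\psi ,$$
and the prefactor tends to one. ∎

## V. Proof of Theorem 4

We need two lemmas. The first is a Stam-type inequality that holds separately for each $u$. It compares $q_k$ for different channels, including gauge-contravariant ones.

**Lemma 3.** *Fix a unit vector $\psi\in\mathcal P$, $u\in(0,1)$ and $x\in\mathbb R$, and put*
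$$\Gamma_k=(k-x)^2\,q_k(u)-n(k-x).$$
*If $k_0<0$ and $1<k_1\le k_2$, then $\Gamma_{k_1}\ge\Gamma_{k_2}\ge\Gamma_{k_0}$.*

*Proof.* For a state $\sigma$ and a trace-class operator $T$, define
$$\|T\|_\sigma^2=\sup_{Y\text{ bounded}}\Big\{2\operatorname{Re}\operatorname{Tr}(Y^\dagger T)-u\operatorname{Tr}(\sigma Y^\dagger Y)-(1-u)\operatorname{Tr}(\sigma YY^\dagger)\Big\}.$$
For any channel $\mathcal N$, the Kadison–Schwarz inequality for its adjoint gives
$$\|\mathcal N(T)\|^2_{\mathcal N(\sigma)}\le\|T\|^2_\sigma. \tag{5.1}$$
Take a complete eigenbasis of $\sigma$, and suppose that $T_{ml}=0$ whenever $p_m=p_l=0$. Maximizing entry by entry gives
$$\|T\|_\sigma^2=\sum_{p_m+p_l>0}\frac{|T_{ml}|^2}{up_l+(1-u)p_m}.$$

Let $\rho$ be the marginal of $\psi$ on $RA$. Consider the finite-rank operators
$$T_j=x\,a_j^\dagger\rho-(1-u)\,[a_j^\dagger,\rho],$$
which do not depend on $k$. Put $\sigma=\Phi_k(\rho)$. By (3.2) and (3.3),
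$$\Phi_k(a_j^\dagger\rho)=L_j\sigma,\qquad \Phi_k(a_j\rho)=kL_j^\dagger\sigma+(1-k)\,\sigma L_j^\dagger .$$
For the second identity we used $\operatorname{Tr}_{R'X'}|L_j'^\dagger\phi\rangle\langle\phi|=\operatorname{Tr}_{R'X'}|\phi\rangle\langle\xi_j|$. Taking the adjoint of that identity gives $\Phi_k([a_j^\dagger,\rho])=k[L_j,\sigma]$.

With $s=(1-u)(p_l-p_m)$, the matrix elements of $\Phi_k(T_j)$ are therefore $(L_j)_{ml}\,(xp_l-ks)$. Here $(L_j)_{ml}$ is well defined when $p_m+p_l>0$, because the Schmidt vectors lie in the domains of $L_j$ and $L_j^\dagger$. The remaining matrix elements of $\Phi_k(T_j)$ vanish. Also $up_l+(1-u)p_m=p_l-s$, and
$$\frac{(xp_l-ks)^2}{p_l-s}=x^2p_l+(k-x)^2\,\frac{p_l\,s}{p_l-s}-k^2s .$$

Multiply this identity by $|(L_j)_{ml}|^2$ and sum over $j,m,l$. The first term gives $x^2\sum_j\|a_j^\dagger\psi\|^2$. The second gives $(1-u)(k-x)^2q_k(u)$. For the third, (3.5) yields
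$$\sum_{m,l}|(L_j)_{ml}|^2(p_l-p_m)=\|L_j\phi\|^2-\|L_j^\dagger\phi\|^2=\frac1k .$$
Altogether,
$$\sum_j\|\Phi_k(T_j)\|^2_{\Phi_k(\rho)}=x^2\sum_j\|a_j^\dagger\psi\|^2+(1-u)\,(\Gamma_k-nx).$$
By (3.1), $\Phi_{k_2}=\Phi_{k_2/k_1}\circ\Phi_{k_1}$ and $\Phi_{k_0}=\Phi_{k_0/k_2}\circ\Phi_{k_2}$. The claim now follows from (5.1). ∎

The second lemma is where the values of $\alpha$ and $\gamma$ are used. On $[0,1]$ define
$$\omega(u)=\sum_i\frac{c_i}{y_i+u}=\frac1{N_2+u}-\frac\alpha{N_1+u}+\frac\gamma{N_0+1-u}.$$

**Lemma 4.** *We have $\int_0^1\omega\,du=0$ and $\int_0^1u\,\omega\,du=\delta>0$. For every real $y\notin[-1,0]$,*
$$\int_0^1\omega(u)\,\frac{(N_2+u)^2}{y+u}\,du\le\delta. \tag{5.2}$$

*Proof.* Since $g'(x)=\int_0^1du/(x+u)$, the definitions (3.6) give
$$\int_0^1\omega\,du=g'(N_2)\,\big[1-\kappa+(\kappa-1)\big]=0.$$
Writing $u/(y_i+u)=1-y_i/(y_i+u)$, we get
$$\int_0^1u\,\omega\,du=\delta-g'(N_2)\,\big[N_2-\kappa N_1-(\kappa-1)(N_0+1)\big]=\delta .$$

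Because $N_2>N_1$, the function
$$(N_1+u)\,\omega(u)=\frac{N_1+u}{N_2+u}-\alpha+\gamma\,\frac{N_1+u}{N_0+1-u}$$
is strictly increasing. So $\omega$ changes sign exactly once, from negative to positive, at some $u_*\in(0,1)$. For every strictly decreasing continuous function $\theta$,
$$\int_0^1\theta\,\omega\,du=\int_0^1\big[\theta(u)-\theta(u_*)\big]\,\omega(u)\,du<0 .$$
The choice $\theta(u)=-u$ gives $\delta>0$. The choice $\theta(u)=1/(y+u)$ gives (5.2), because
$$\frac{(N_2+u)^2}{y+u}=u+(2N_2-y)+\frac{(N_2-y)^2}{y+u}.\qquad∎$$

*Proof of Theorem 4.* Put $M=N_0+N_1+1$. Then $y_i=N_1+(\kappa_i-1)M$ for all three values of $i$. Hence
$$k_i(t)=r\,y_i+1-\frac{tN_1}M,\qquad\text{where } r=1-t+\frac tM>0 .$$
Fix $u\in(0,1)$ and apply Lemma 3 with $x=1-tN_1/M-ru$. For this choice, $k_i(t)-x=r(y_i+u)$ for every $i$. Abbreviate $q^{(i)}=q_{k_i(t)}(u)$ and define
$$\Theta_i=(y_i+u)^2\,q^{(i)}-\frac nr\,(y_i+u).$$
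Since $\Theta_i=\Gamma_{k_i(t)}/r^2$, Lemma 3 says that $\Theta_1\ge\Theta_2\ge\Theta_0$. Therefore
$$\sum_ic_i(y_i+u)\,q^{(i)}=\frac{n\delta}r+\frac{\Theta_2}{N_2+u}-\frac{\alpha\,\Theta_1}{N_1+u}+\frac{\gamma\,\Theta_0}{N_0+1-u}\le\frac{n\delta}r+\omega(u)\,\Theta_2 .$$
Integrate over $u$. Lemma 4 gives $\int_0^1(N_2+u)\,\omega\,du=\delta$, so the terms containing $n/r$ cancel:
$$\sum_ic_i\int_0^1(y_i+u)\,q^{(i)}\,du\le\int_0^1\omega(u)\,(N_2+u)^2\,q^{(2)}\,du. \tag{5.3}$$

Only the channel $k_2(t)$ now appears on the right. In terms of its Schmidt data,
$$q^{(2)}=\sum_{p_m\ne p_l}\frac{\mu_{ml}}{y_{ml}+u},\qquad y_{ml}=\frac{p_m}{p_l-p_m}\notin[-1,0].$$
By (5.2), the right-hand side of (5.3) is at most $\delta\sum_{m\ne l}\mu_{ml}$.

Finally, $\langle\psi,a_j^\dagger\psi\rangle=\sum_l\sqrt{p_l}\,\xi_{j,ll}$. The Cauchy–Schwarz inequality gives $\sum_j|\langle\psi,a_j\psi\rangle|^2\le\sum_l\mu_{ll}$, which means that $\sum_{m\ne l}\mu_{ml}\le v$. The left-hand side of (5.3) is thus at most $\delta v=\sum_ic_iv$. This is the assertion of Theorem 4. ∎

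This completes the proofs of Theorems 1–3.

## VI. Extending the result to gauge-contravariant amplifiers and heterodyne detection

The reduction in [1] passes from gauge-covariant to gauge-contravariant channels by transposing the output. With a memory this becomes a partial transposition, which can change the spectrum. We exchange the memory with its purifying system instead.

**Corollary 1.** *For every admissible state and every $\kappa\ge1$, the output $E$ of the quantum-limited gauge-contravariant amplifier satisfies*
$$N(RE)\ge(\kappa-1)\,[N(RA)+1]+\kappa N(R).$$
*Equality is attained for every pair of values of $N(R)$ and $N(RA)$.*

*Proof.* The state $\rho_{R'A}$ is admissible. Purity gives $S(R'B)=S(RE)$, $S(R'A)=S(R)$ and $S(R')=S(RA)$. Apply Theorem 1 with memory $R'$.

For the states defined by (3.8), $E$ is the output of $\Phi_{(1-\kappa)G}$ on half of the two-mode squeezed vacua. So $S(RE)$ is the output entropy of the complementary amplifier, of gain $1+(\kappa-1)G$, on a thermal state. That output has $\kappa N_0+(\kappa-1)(N_1+1)$ photons per mode. ∎

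Heterodyne detection is the limit of infinite gain. Let
$$S(Z)=-\int Q\ln Q\;\frac{d^{2n}z}{\pi^n}$$
be the Wehrl entropy, and let $S(ZR)=S(Z)+S(R|Z)$. De Palma [12, Theorem 1 and Eq. (36)] proved that every admissible state satisfies
$$\limsup_{\kappa\to\infty}\,\big[S(RB)-n\ln\kappa\big]\le S(ZR). \tag{6.1}$$

**Corollary 2.** *Every admissible state satisfies*
$$e^{S(ZR)/n-1}\ge N(RA)+N(R)+1. \tag{6.2}$$
*Every state $\rho_{AR_1R_2}$ with finite mean photon number in $A$ satisfies*
$$e^{S(Z)/n-1}\ge g^{-1}\Big(\frac{I(Z;R_1)}n\Big)+g^{-1}\Big(\frac{I(Z;R_2)}n\Big)+1. \tag{6.3}$$
*In each inequality, equality is attained for all values of the first two terms on the right.*

*Proof.* We have $g(x)-\ln x\to1$ as $x\to\infty$. Inserting Theorem 1 into (6.1) therefore gives (6.2).

Inserting Theorem 2 and cancelling $S(R|Z)$ gives (6.3) with $(R_1,R_2)=(R,R')$. For a mixed state with $S(R_1)<\infty$, take $R=R_1$ and let $R'$ contain $R_2$. Then $I(Z;R_2)\le I(Z;R')$, and (6.3) follows.

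If $S(R_1)=\infty$, first apply to $R_1$ a sequence of channels with finite-dimensional outputs that converges strongly to the identity. Lower semicontinuity of relative entropy and Fatou's lemma, applied to
$$I(Z;R_1)=\int Q(z)\,D(\rho_{R_1|z}\|\rho_{R_1})\,\frac{d^{2n}z}{\pi^n},$$
give (6.3) in the limit.

For the states defined by (3.8), $A$ is thermal with $N_0+N_1$ photons per mode. Hence $e^{S(Z)/n-1}=N_0+N_1+1$. Heterodyning after a quantum-limited amplifier is a rescaled heterodyne measurement of its input, so $S(R|Z)=0$. These states and their purifications give equality. ∎

Inequality (6.3) yields a quantitative no-cloning theorem.

**Corollary 3.** *Let $\zeta\in\mathbb C^n$ have independent centered circular Gaussian components with $\mathbb E|\zeta_j|^2=\bar n>0$.*

*(a) Apply any channel with outputs $R_1R_2$ to the coherent state $|\zeta\rangle$. The Holevo informations $\chi_i=I(\zeta;R_i)$ satisfy (1.2).*

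*(b) Let $\mathcal N$ be any channel on $n$ modes whose output entropy is finite on the thermal state with $\bar n$ photons per mode. Write its Holevo information for this ensemble as $n\,g(\eta\bar n)$. Then its coherent information on that thermal state is at least*
$$n\,\big[g(\eta\bar n)-g((1-\eta)\bar n)\big].$$

*Beamsplitters attain equality in (a), and pure-loss channels attain it in (b).*

*Proof.* Heterodyning one half $A$ of $n$ two-mode squeezed vacua prepares this ensemble on the other half, with $\zeta=\sqrt{\bar n/(\bar n+1)}\,\bar Z$. Here $e^{S(Z)/n-1}=\bar n+1$, so (a) is a case of (6.3).

For (b), apply (a) to a Stinespring isometry of $\mathcal N$. Its two outputs have equal entropies on each coherent state. The coherent information is therefore $\chi_1-\chi_2$, and (a) gives $\chi_2\le n\,g((1-\eta)\bar n)$.

A beamsplitter of transmissivity $\eta$, with vacuum in its second port, has $\chi_1=n\,g(\eta\bar n)$ and $\chi_2=n\,g((1-\eta)\bar n)$. ∎

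In particular, any channel as in (b) that carries more than $g(\bar n/2)$ nats per mode with this ensemble has positive coherent information. The balanced beamsplitter shows that this threshold cannot be lowered. Part (a) contrasts with cloning judged by single-clone fidelity, where the optimal cloner of coherent states is not Gaussian [18].

## VII. Conclusion

We have determined the minimum joint entropy of a quantum memory and the output of an $n$-mode quantum-limited amplifier, gauge-covariant or gauge-contravariant, given the memory entropy and the joint input entropy. The result holds for all inputs with finite mean photon number and finite memory entropy. Its limiting cases are the two memoryless constrained problems and the conditional entropy power inequality with a vacuum environment. The proof uses neither rearrangement nor a classification of critical points, so the obstacle met in [1] does not arise.

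We have not treated amplifiers with thermal noise in the presence of a memory. Nor have we proved the $n$-mode pure-loss analogue
$$N(RB)\ge\eta N(RA)+(1-\eta)N(R).$$
Our argument is sharp because heterodyning $A$ completely disentangles $R$ from $R'$ in the optimal states. In the Gaussian states that saturate the pure-loss analogue, $R$ and $R'$ generally remain entangled after this measurement. A proof for that channel would have to control the remaining entanglement by other means.
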